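# The Exact Price of Balance: Optimal Compression in Causal Representation Learning with Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing a representation across many treatments discards outcome information, and is believed to end in representation collapse. We determine exactly how much must be lost, optimizing over all measurable representations. The setting has $D$ Gaussian covariates, $K$ treatments assigned by a softmax with random weights, and effects that depend on finitely many coordinates. For every growth rate of $K$, the best effect-estimation risk under exact balance converges to the value of an explicit problem in a fixed number of variables. When $K\asymp D^\ell$, balance conceals all moments of the effect modifiers below order $\ell$ and leaves those above order $\ell$ unconstrained. At order $\ell$ it conceals only a noisy copy, with noise level given by a Marchenko–Pastur equation. Linear representations collapse once $K>D$, whereas optimal ones retain part of every non-polynomial effect for all polynomial $K$. Stronger selection makes balance cheaper. For a linear effect and $K\asymp D$, we also obtain the whole trade-off in the balancing weight $\alpha$, and a ridge regression attains it.

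## 1. Introduction

Causal representation learning maps covariates $X$ to a representation $Z$ whose law is similar across treatment arms, and predicts potential outcomes from $Z$ (Johansson et al., 2016; Shalit et al., 2017). Similarity is obtained by discarding information, and the discarded information can matter (Melnychuk et al., 2024).

Liang and Zhang (2026) pose this as a problem of *optimal compression* with $K$ treatments. They argue that balancing many arms over-constrains the representation until it collapses, and ask what the optimal trade-off is as $K$ grows. Their theory concerns an upper bound on the risk. It does not determine what the best representation achieves, or when collapse occurs.

Counting constraints suggests an answer. Each arm removes one direction of $X$, so nothing should remain after $D$ arms. This is correct for linear representations and wrong in general. Every propensity score has a nonlinear part that is almost specific to its own arm. A representation can use these parts to cancel its imbalance in all arms at once, and their combined effect on the signal is Gaussian noise. We show that this mechanism is optimal and compute its cost. Appendix A discusses earlier work.

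We make three contributions. (1) We reduce exact balance across $K$ arms to finitely many conditional-mean constraints, with matching lower and upper bounds on the risk. (2) We characterize which effects collapse, which survive in part, and which survive intact, at every scale of $K$. (3) We solve the penalized problem in closed form for a linear effect and give a representation that attains the optimum.

## 2. Framework

We study the population problem in a high-dimensional version of the simulation design of Liang and Zhang, with weights drawn from a sphere.

**Assumption 2.1.** (i) *Covariates.* $X\sim N(0,I_D)$.

(ii) *Assignment.* For a fixed selection strength $r>0$ and independent uniform unit vectors $a_1,\dots,a_K$,
$$e_t(x):=\mathbb P(T=t\mid X=x)=\frac{\exp(r\,a_t\cdot x)}{\sum_s\exp(r\,a_s\cdot x)}.$$

(iii) *Outcomes.* Consistency and unconfoundedness hold, and
$$\mu_t(X):=\mathbb E[Y(t)\mid X]=\mu(X)+b_t\cdot f(S),\qquad S=(X_1,\dots,X_m).$$
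The integer $m$ and the vector-valued function $f$ are fixed, with $\mathbb E|f(S)|^2<\infty$. The quantities $\mathbb E\mu(X)^2$ and $\max_t|b_t|$ are bounded. The $b_t$ are normalized to have identity empirical covariance.

Expectations $\mathbb E$ are conditional on the design $(a_t)$. Limits are taken as $D\to\infty$, in probability over the design.

**Representations and risk.** A representation $Z$ is any measurable, possibly randomized, function of $X$. Its dimension is unrestricted. A predictor $h$ is scored by the classical multi-treatment PEHE criterion,
$$\epsilon_{\rm ITE}(Z,h)=\frac1{K^2}\sum_{s<t}\mathbb E\big[h(Z,s)-h(Z,t)-\mu_s(X)+\mu_t(X)\big]^2 .$$
The best predictor is $\mathbb E[\mu_t(X)\mid Z]$, and its risk is
$$\epsilon(Z)=\mathbb E\big|f(S)-\mathbb E[f(S)\mid Z]\big|^2 .$$
A constant representation has risk $\operatorname{Var}f:=\mathbb E|f-\mathbb Ef|^2$.

**The optimal compression problem.** Call $Z$ *balanced* if it is independent of $T$. With characteristic kernels and an injective treatment embedding, this is the common zero set of the pairwise, one-vs-all and HSIC penalties of Liang and Zhang. The price of balance is
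$$\epsilon^\star_D=\inf\{\epsilon(Z): Z\text{ is balanced}\}.$$

**How should partial balance be measured?** A penalty with a fixed continuous kernel can be driven to zero by shrinking $Z$, which leaves $\epsilon(Z)$ unchanged. We therefore use the normalized form of HSIC (Fukumizu et al., 2008), namely the $\chi^2$-information:
$$\chi^2(Z)=\sum_t\frac{\operatorname{Var}\,\mathbb P(T=t\mid Z)}{\pi_t},\qquad \pi_t=\mathbb P(T=t).$$
The penalized objective is
$$\mathcal L_\alpha(Z)=\epsilon(Z)+\alpha\,\rho(Z),\qquad \rho(Z)=D\chi^2(Z)/r^2 .$$

**From approximate to exact balance.** Let $\mathcal W=\operatorname{span}(e_1,\dots,e_K)$, which contains the constants, and let $\Pi$ be the $L^2$ projection onto it. Then $Z$ is balanced if and only if $\mathbb E[w\mid Z]=\mathbb Ew$ for all $w\in\mathcal W$. An $M$-valued representation is described by its kernel $g_z(x)=\mathbb P(Z=z\mid X=x)$.

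**Lemma 2.2 (Exact repair).** *Suppose $\|w\|_2\le\kappa\|w\|_1$ on $\mathcal W$. If an $M$-valued kernel satisfies $\|\Pi(g_z-\mathbb Eg_z)\|_2\le\delta$ for all $z$, then some balanced kernel $\tilde g$ satisfies $\max_z\|\tilde g_z-g_z\|_\infty\le6M\kappa\delta$.*

## 3. Theoretical Analysis

We first identify the limit of $\epsilon_D^\star$, then derive the collapse thresholds, and finally treat finite $\alpha$. The proofs are in Appendix C.

### 3.1 Exact Balance: Reduction to Finitely Many Constraints

**Assumption 3.1 (Growth of $K$).** For some integer $\ell\ge1$ and some $\gamma\in[0,\infty)$, we have $K/D^{\ell-1}\to\infty$ and $\ell!\,K/D^\ell\to\gamma$.

Every sequence $K\to\infty$ has a subsequence that either satisfies this assumption or grows faster than every power of $D$. Define
$$\nu_j=\frac{r^{2j}}{j!},\qquad \lambda=\frac1{\nu_\ell}\sum_{j>\ell}\nu_j,$$
and let $q$ be the unique root in $(0,1]$ of
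$$\gamma q=(1-q)(\lambda+q).\tag{1}$$

Let $H_\beta$, $\beta\in\mathbb N^m$, be the orthonormal Hermite polynomials. Take independent standard normals $G_\beta$, independent of $S$, and set
$$V^\infty_\beta=(1-q)H_\beta(S)+\sqrt{q(1-q)}\,G_\beta,\qquad|\beta|=\ell .$$
Call a random variable $Z$, jointly distributed with $(S,G)$, *admissible* if
$$\mathbb E[H_\beta(S)\mid Z]=0\quad(1\le|\beta|<\ell),\qquad\mathbb E[V^\infty_\beta\mid Z]=0\quad(|\beta|=\ell).\tag{2}$$
Let $\epsilon^\star_\infty$ be the infimum of $\epsilon(Z)$ over admissible $Z$.

**Theorem 3.2 (The price of balance).** *Under Assumptions 2.1 and 3.1,*
$$\epsilon^\star_D\to\epsilon^\star_\infty .$$
*Moreover, fix $\delta>0$. With probability tending to one, there is a deterministic, exactly balanced $Z$, taking a number of values independent of $D$, whose factual regression $h(z,t)=\mathbb E[Y\mid Z=z,T=t]$ satisfies $\epsilon_{\rm ITE}(Z,h)\le\epsilon^\star_\infty+\delta$.*

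Equality of $K$ distributions thus costs exactly as much as the finitely many conditions (2). The lower bound covers every architecture and every predictor. The upper bound is attained with a predictor identified from observational data.

### 3.2 Collapse Thresholds and Selection Strength

**Corollary 3.3 (When collapse occurs).** *Under Assumptions 2.1 and 3.1:*

*(i) Collapse, meaning $\epsilon^\star_\infty=\operatorname{Var}f$, occurs if and only if $f$ is almost everywhere a polynomial of degree less than $\ell$.*

*(ii) Balance is free, meaning $\epsilon^\star_\infty=0$, if and only if $\mathbb E[H_\beta(S)\mid f(S)]=0$ for $1\le|\beta|<\ell$ and, when $\gamma>0$, also for $|\beta|=\ell$.*

*(iii) $\epsilon^\star_\infty$ is nonincreasing in $r$.*

*If instead $K/D^j\to\infty$ for every $j$, then $\epsilon_D^\star\to\operatorname{Var}f$ for every $f$.*

For example, the effect $S_1^2$ is retained in full when $K\ll D^2$, in part when $K\asymp D^2$, and not at all when $K\gg D^2$.

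The answer cannot be read off from correlations. When $D\ll K\ll D^2$, the effect $H_3(S_1)$ is asymptotically orthogonal to all of $\mathcal W$. It still has a positive price by (ii), because large values of $H_3(S_1)$ determine $S_1$.

**Corollary 3.4 (Linear effects).** *Let $f$ be linear and $K/D\to\gamma\in(0,\infty)$. Then $\epsilon^\star_D\to(1-q)\operatorname{Var}f$, where*
$$q=\frac{1-\gamma-\lambda+\sqrt{(1-\gamma-\lambda)^2+4\lambda}}2,\qquad\lambda=\frac{e^{r^2}-1-r^2}{r^2}.$$
*The best balanced linear representation has limiting risk $\min(\gamma,1)\operatorname{Var}f$, which is strictly larger when $f\ne0$.*

As $r\to0$, the retained fraction $q$ falls to the linear value $(1-\gamma)_+$. As $r\to\infty$, it rises to one. Exact balance is therefore most expensive when assignment is nearly random, because the propensity scores then have little nonlinear variation with which to cancel imbalance.

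### 3.3 The Trade-off at a Finite Balancing Weight

**Theorem 3.5 (The optimal trade-off).** *Under Assumption 2.1, let $m=1$, $f(S)=S$ and $K/D\to\gamma\in(0,\infty)$. For $\alpha>0$, let $q_\alpha$ be the unique root in $(0,1)$ of*
$$\gamma q_\alpha=(1-q_\alpha)\big(\lambda+q_\alpha+\gamma q_\alpha/\alpha\big).\tag{3}$$
*Then $\inf_Z\mathcal L_\alpha(Z)\to1-q_\alpha$. Algorithm 1 comes arbitrarily close to this value when its partition is fine enough. Every asymptotically optimal sequence of representations satisfies*
$$\rho(Z)\to\rho_\alpha:=\frac{\gamma q_\alpha^2(1-q_\alpha)^2}{\alpha^2\,[\gamma q_\alpha^2+\lambda(1-q_\alpha)^2]},\qquad\epsilon(Z)\to1-q_\alpha-\alpha\rho_\alpha .$$

As $\alpha$ runs from $0$ to $\infty$, the pair (imbalance, risk) moves from $(1,0)$ to $(0,1-q)$. The balancing weight acts by adding $\gamma q_\alpha/\alpha$ to the ridge $\lambda$ that the assignment mechanism already supplies.

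> **Algorithm 1: Propensity-Residualized Compression**
>
> **Require:** index $S$, propensities $e_t$, weight $\alpha$, and a finite partition of $\mathbb R$ into intervals.
>
> 1. Solve (3) and set $\eta=\gamma q_\alpha/\alpha$.
> 2. Find $x\in\mathbb R^K$ minimizing $\mathbb E\big(S-\sum_tx_t\sqrt{K/\pi_t}\,(e_t-\pi_t)\big)^2+r^2\eta|x|^2$.
> 3. Return the interval that contains the residual of this regression.

## 4. Numerical Illustration

Table 1 evaluates the formula in Corollary 3.4. It reports limits and involves no simulation.

| Representation | $K/D=0.5$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|
| Linear, any $r$ | 0.500 | 0 | 0 | 0 |
| Optimal, $r=0.5$ | 0.593 | 0.307 | 0.109 | 0.015 |
| Optimal, $r=1$ | 0.745 | 0.561 | 0.348 | 0.073 |
| Optimal, $r=2$ | 0.964 | 0.930 | 0.869 | 0.565 |

*Table 1. Fraction of a linear effect retained under exact balance.*

Each weight vector has a loading of order only $D^{-1/2}$ on $S$. Removing these small imbalances in all arms nevertheless destroys a constant fraction of the effect. This is a precise form of over-constraint.

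## 5. Conclusion

In the softmax model, the price of balance has an exact limit, with a transition at each scale $K\asymp D^\ell$. Our results are at the population level, with $r$ and $m$ fixed. Finite-sample guarantees, growing selection strength, and effects with a growing number of modifiers remain open.

## Impact Statement

This work is theoretical. It shows that a representation can be exactly independent of treatment while its construction depends on the propensity scores, which matters when balance is used as an audit.

## References

Aimoldin, A., Chen, Y., Mussabayeva, A., Liu, X. (2026). Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069.

Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.

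Belrose, N., et al. (2023). LEACE: Perfect linear concept erasure in closed form. *NeurIPS*.

Chzhen, E., Schreuder, N. (2022). A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.* 50.

Dai, F., Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Divol, V., Gaucher, S. (2024). Demographic parity in regression and classification within the unawareness framework. Preprint.

Dvoretzky, A., Wald, A., Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.

Fukumizu, K., Gretton, A., Sun, X., Schölkopf, B. (2008). Kernel measures of conditional dependence. *NIPS* 20.

Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

Hu, H., Lu, Y. M. (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory* 69.

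Hu, H., Lu, Y. M., Misiakiewicz, T. (2024). Asymptotics of random feature regression beyond the linear scaling regime. Preprint.

Johansson, F., Shalit, U., Sontag, D. (2016). Learning representations for counterfactual inference. *ICML*.

Liang, W., Zhang, Z. (2026). Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907.

Lu, Y. M., Yau, H.-T. (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. Preprint.

Mei, S., Montanari, A. (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.* 75.

Melnychuk, V., Frauen, D., Feuerriegel, S. (2024). Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*.

Misiakiewicz, T. (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. Preprint.

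Murakami, Y., Hattori, T., Kubota, K. (2026). Barycentric fused Gromov-Wasserstein balancing for causal inference under multiple treatments. arXiv:2608.22024.

Nourdin, I., Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Rassouli, B., Gündüz, D. (2021). On perfect privacy. *IEEE J. Sel. Areas Inf. Theory* 2.

Sadeghi, B., Dehdashtian, S., Boddeti, V. (2022). On characterizing the trade-off in invariant representation learning. *TMLR*.

Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.

Shalit, U., Johansson, F., Sontag, D. (2017). Estimating individual treatment effect: Generalization bounds and algorithms. *ICML*.

Wen, G., Hu, H., Lu, Y. M., Fan, Z., Misiakiewicz, T. (2025). When does Gaussian equivalence fail and how to fix it. Preprint.

Zhao, H., Dan, C., Aragam, B., Jaakkola, T., Gordon, G., Ravikumar, P. (2022). Fundamental limits and tradeoffs in invariant representation learning. *JMLR* 23.

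## A. Related Work

**Balanced Representations.** Shalit et al. (2017) bound the effect risk by a factual risk plus an imbalance term. Liang and Zhang (2026) and Murakami et al. (2026) give bounds of this kind for multiple treatments. These are upper bounds for a given representation, whereas we compute the optimum over representations.

**Limits of Invariance.** Zhao et al. (2022) prove spectral lower bounds on the accuracy–invariance trade-off, and the lower bound in Theorem 3.5 is an argument of that type. Sadeghi et al. (2022) solve a kernel version. Rassouli and Gündüz (2021) reduce exact independence on finite alphabets to a linear program. In fair regression, optimal transport describes the optimum when the group is an input (Chzhen and Schreuder, 2022), and for two groups when it is not (Divol and Gaucher, 2024). Belrose et al. (2023) and Aimoldin et al. (2026) treat linear edits. We know of no earlier exact limit over all representations with a growing number of groups.

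**Random Features.** We view the propensity scores as random features. The thresholds $D^\ell$ for approximation by such features are due to Ghorbani et al. (2021). The implicit ridge $\lambda$ and equation (1) are known from random-feature and kernel regression (Mei and Montanari, 2022; Misiakiewicz, 2022; Lu and Yau, 2022; Hu et al., 2024). Our derivation of (1) follows Bai and Zhou (2008). Gaussian equivalence was proved in the proportional regime by Hu and Lu (2023), among others, and in a conditional form at quadratic scaling by Wen et al. (2025).

Those results describe regression on the features. Balance requires *every function* of the representation to be uncorrelated with them. The additional ingredients here are Lemma C.5, which controls nonlinear functions of the fitted regression at every polynomial scale, and the exact repair in Lemma 2.2.

## B. Theoretical Supplement

### B.1 Gaussian Analysis

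Write $L^2=L^2(N(0,I_D))$ and $\hat F(y)=\mathbb EF(X+y)$. If $F$ lies in the $j$th Wiener chaos, then $\hat F(y)=\langle \mathsf T,y^{\otimes j}\rangle$ for a symmetric tensor $\mathsf T$, and $\|F\|_2^2=j!\|\mathsf T\|_F^2$. The *flattenings* of $\mathsf T$ are its rearrangements as $D^i\times D^{j-i}$ matrices, $0<i<j$.

Call a sequence in a fixed chaos of order $j\ge1$ *diffuse* if it is bounded in $L^2$ and its flattenings tend to zero in operator norm. For $j=1$, boundedness suffices. We use two facts from Nourdin and Peccati (2012).

- **(G1)** In the $j$th chaos, $\|F\|_p\le(p-1)^{j/2}\|F\|_2$ for $p\ge2$.
- **(G2)** Finitely many diffuse sequences with a convergent covariance matrix are asymptotically jointly Gaussian.

Fact (G2) is the theorem of Nualart–Peccati and Peccati–Tudor. Its contraction condition holds because $\|MM^\top\|_F\le\|M\|_{\rm op}\|M\|_F$ for each flattening $M$.

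### B.2 Spherical Harmonics

The following facts are standard (Dai and Xu, 2013). Let $\mathcal H_j\subset L^2$ be the space of homogeneous harmonic polynomials of degree $j$. It lies in the $j$th chaos, corresponds to traceless symmetric tensors, and has dimension $n_j\sim D^j/j!$. For $D\ge3$, the $n_j$ increase with $j$, and the $\mathcal H_j$ are inequivalent irreducible representations of $O(D)$.

For a unit vector $a$, let $\psi_j(a)\in\mathcal H_j$ be the normalized representer of evaluation at $a$. Write $\mathbf E$ for expectation over uniform unit vectors. Then
$$\mathbf E\,\psi_j(a)\otimes\psi_j(a)=I/n_j,\qquad\langle\psi_j(a),\psi_j(b)\rangle=Q_j(a\cdot b),$$
where $Q_j$ is the Gegenbauer polynomial with $|Q_j|\le Q_j(1)=1$. Consequently $\mathbf EQ_j(a\cdot b)^2=1/n_j$. Markov's inequality $|Q_j'|\le j^2$ shows that $\psi_j$ is $j$-Lipschitz.

Inequality (G1) also holds for spherical harmonics of degree $j$ (Beckner, 1992). With Minkowski's inequality, it gives
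$$(\mathbf E|L\psi_j(a)|^p)^{1/p}\le C_{p,j}\|L\|_F/\sqrt{n_j}\tag{4}$$
for every linear map $L$ from $\mathcal H_j$ to a Hilbert space. Finally, a continuous, rotation-invariant, positive semidefinite kernel on the sphere is a summable nonnegative combination of the $Q_j$ (Schoenberg, 1942).

### B.3 Purification

Suppose $X$ is nonatomic. Given a finite-valued kernel $g$ and finitely many integrable functions $F_i$, some deterministic $Z$ satisfies $\mathbb E[F_i1_{Z=z}]=\mathbb E[F_ig_z]$ for all $i,z$ (Dvoretzky et al., 1951).

## C. Proofs for Sections 2 and 3

### C.1 Proof of Lemma 2.2

On the mean-zero subspace $\mathcal W_0\subset\mathcal W$, we have $|\mathbb E[g_zw]|\le\kappa\delta\|w\|_1$. By Hahn–Banach, there is $d_z$ with $\|d_z\|_\infty\le\kappa\delta$ and $g_z-d_z\perp\mathcal W_0$. Since $\sum_zg_z=1$, the average of the $d_z$ is orthogonal to $\mathcal W_0$. Subtracting this average, we may assume $\sum_zd_z=0$ and $\|d_z\|_\infty\le2\kappa\delta$. Then
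$$\tilde g_z=\frac{g_z-d_z+2\kappa\delta}{1+2M\kappa\delta}$$
is a kernel orthogonal to $\mathcal W_0$, and it satisfies the stated bound. $\square$

### C.2 The Span of the Propensity Scores

Constants $C$ do not depend on $D$. Define
$$\sigma_a(x)=e^{ra\cdot x-r^2/2},\qquad\sigma_t=\sigma_{a_t},\qquad N=\frac1K\sum_t\sigma_t,\qquad\mathcal V=\operatorname{span}(\sigma_t).$$
Then $e_t=\sigma_t/(KN)$ and $\mathcal W=\{v/N:v\in\mathcal V\}$. Define $B:L^2\to\mathbb R^K$ by
$$(BF)_t=\langle F,\sigma_t\rangle=\hat F(ra_t),$$
so that $B^*x=\sum_tx_t\sigma_t$.

Since $\langle\sigma_a,\sigma_b\rangle=e^{r^2a\cdot b}$, we have $\mathbf E\operatorname{Var}N\to0$ whenever $K\to\infty$. Jensen's inequality bounds all negative moments of $N$. Hence
$$\|1/N-1\|_p\to0\quad(p<\infty),\qquad\max_t|K\pi_t-1|\to0.\tag{5}$$

For $F\in\mathcal H_j$, the mean value property gives $\langle F,\sigma_a\rangle=r^jF(a)$. The projection of $\sigma_a$ onto $\mathcal H_j$ is therefore $\theta_j\psi_j(a)$, where
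$$\theta_j^2=r^{2j}n_j/\mathbb E|X|^{2j}\to\nu_j .$$
Also $\|\sigma_a\|_2^2=\sum_j\nu_j$. It follows that $\sum_j|\theta_j^2-\nu_j|\to0$ and
$$\sigma_a=\sum_j\theta_j\psi_j(a)+\zeta_a,\qquad\langle\zeta_a,\zeta_b\rangle=\sum_j\omega_jQ_j(a\cdot b).\tag{6}$$
Here $\zeta_a$ is orthogonal to every $\mathcal H_j$, the $\omega_j$ are nonnegative, and $\sum_j\omega_j\to0$.

The $j$th chaos component of $\sigma_a$ is $\sqrt{\nu_j}H_j(a\cdot X)$. Thus $\theta_j^2\to\nu_j$ shows that $H_j(a\cdot X)$ is within $o(1)$ of $\mathcal H_j$. By polarization, there are deterministic unit vectors $u_\beta\in\mathcal H_{|\beta|}$ with $\|u_\beta-H_\beta(S)\|_2\to0$.

**Lemma C.1.** *Under Assumption 3.1, with probability tending to one,*
$$|x|\le C\|B^*x\|_2\quad(x\in\mathbb R^K),\qquad\|w\|_2\le C\|w\|_1\quad(w\in\mathcal W).$$
*Moreover, $\|v/N-v\|_2=o(1)\|v\|_2$ uniformly on $\mathcal V$, and $\|\Pi-\Pi_{\mathcal V}\|_{\rm op}\to0$.*

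*Proof.* Let $\Sigma=(a_s\cdot a_t)$. With probability tending to one, its off-diagonal entries are at most $D^{-1/3}$ in absolute value. Its entrywise powers then satisfy $\|\Sigma^{\circ j}-I\|_{\rm op}\le1/2$ for all $j\ge j_0:=3\ell+1$.

The $j$th chaos component of $v=B^*x$ has squared norm $\nu_jx^\top\Sigma^{\circ j}x$. Taking $j=j_0$ proves the first bound. By (G1),
$$\|v\|_4\le\sum_{j<j_0}3^{j/2}\|v\|_2+\sum_{j\ge j_0}(2\cdot3^j\nu_j)^{1/2}|x|\le C\|v\|_2 .$$
Hölder's inequality and (5) give $\|v/N-v\|_3=o(1)\|v\|_2$. This proves the last two claims, and shows that $\|w\|_3\le C\|w\|_2$ on $\mathcal W$. The remaining bound follows from $\|w\|_2^4\le\|w\|_1\|w\|_3^3$. $\square$

**Lemma C.2.** *If $K/D^{|\beta|}\to\infty$, then $\operatorname{dist}(H_\beta(S),\mathcal V)\to0$. No upper bound on $K$ is needed.*

*Proof.* Put $j=|\beta|$ and
$$v=\frac{n_j}{K\theta_j}\sum_t\langle u_\beta,\psi_j(a_t)\rangle\sigma_t.$$
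By (6) and orthogonality of spherical harmonics, $\|\mathbf Ev-u_\beta\|_2^2=\omega_j/\theta_j^2\to0$. By independence, $\mathbf E\|v-\mathbf Ev\|_2^2\le e^{r^2}n_j/(K\theta_j^2)\to0$. $\square$

### C.3 The Critical Degree

Let $n=n_\ell$, so that $K/n\to\gamma$. Put $\psi_t=\psi_\ell(a_t)$ and $(\Psi u)_t=\langle u,\psi_t\rangle$. We also write $Q_j$ for the matrix $(Q_j(a_s\cdot a_t))$. Let $P$ project $\mathbb R^K$ onto the sum of the ranges of $Q_0,\dots,Q_{\ell-1}$. Its rank is $O(D^{\ell-1})$.

Fix $\tau>0$ and a deterministic unit vector $u\in\mathcal H_\ell$. Define
$$R=(\Psi^*\Psi+\tau)^{-1},\qquad y=\Psi u,\qquad c=\Psi Ru,$$
$$U_j=\sum_tc_t\psi_j(a_t),\qquad V=\frac1{\theta_\ell}\sum_{j\ge\ell}\theta_jU_j .$$
Then $(Q_\ell+\tau)c=y$, $U_\ell=u-\tau Ru$ and $\|\Psi R\|_{\rm op}^2\le1/\tau$. In particular, $|c|^2\le1/\tau$. Let $q(\tau)$ be the root of (1) with $\tau$ in place of $\lambda$.

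**Lemma C.3.** *The following hold in probability.*

*(a) $|y|^2\to\gamma$. The quantities $\max_t(|c_t|+|y_t|)$, $|Pc|$ and $\sum_{j>\ell}\theta_j^2|(Q_j-I)c|$ tend to zero.*

*(b) $\mathbf EU_j=0$ for $j>\ell$, and $\mathbf EU_\ell=(1-q(\tau)+o(1))u$. For deterministic unit $u'\in\mathcal H_\ell$, $\langle U_\ell-\mathbf EU_\ell,u'\rangle\to0$.*

*(c) In norm, $B(u-V)=\theta_\ell(\tau-\lambda)c+o(1)$ and $B^*(I-P)c=\theta_\ell V+o(1)$.*

*(d) For each $j\ge\ell$, the sequence $U_j-\mathbf EU_j$ is diffuse.*

*Proof.* **Step 1: Averaging and leaving one arm out.** Suppose a matrix $M$ depends only on $\Sigma$. The quadratic form $u\mapsto\mathbf E|M\Psi Ru|^2$ is rotation invariant, so it is scalar by Schur's lemma. Taking its trace gives
$$\mathbf E|Mc|^2\le\mathbf E\|M\|_F^2/(\tau n).\tag{7}$$
Let $R_t$ and $U_j^{(t)}$ be computed without arm $t$, and set $x_t=\langle\psi_t,R_t\psi_t\rangle\ge0$. The resolvent identity gives
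$$c_t=\frac{\langle\psi_t,R_tu\rangle}{1+x_t},\qquad Ru-R_tu=-c_tR_t\psi_t .\tag{8}$$
By (4), conditionally on the other arms, $c_t$ and $y_t$ have $L^8$ norm at most $Cn^{-1/2}$. Together with $\mathbf Ey_t^2=1/n$, this proves the claims about $|y|^2$ and the maximum. The rest of (a) follows from (7), since $\operatorname{rank}P=o(n)$ and
$$\mathbf E\|Q_j-I\|_F^2\le K^2/n_{\ell+1}=o(n)\qquad(j>\ell).$$

**Step 2: Proof of (b).** The map $u\mapsto\mathbf EU_j$ commutes with rotations. It is therefore zero for $j>\ell$. For $j=\ell$ it equals $(1-\mathbf E\hat q)I$, where $\hat q=\tau\operatorname{tr}R/n$.

The Poincaré inequality on the sphere shows that $x_t$ has conditional variance $O(1/D)$. Its conditional mean is $\operatorname{tr}R_t/n=\hat q/\tau+O(1/n)$. Hence, in $L^1$,
$$1-\hat q=\frac1n\sum_t\frac{x_t}{1+x_t}=\frac{\gamma\hat q}{\tau+\hat q}+o(1).$$
The function $z\mapsto z+\gamma z/(\tau+z)$ has slope at least one, so $\hat q\to q(\tau)$.

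By (4) and (8), $\mathbf E\langle U_\ell-U_\ell^{(t)},u'\rangle^2\le C/n^2$. The Efron–Stein inequality then bounds the variance of $\langle U_\ell,u'\rangle$ by $CK/n^2\to0$.

**Step 3: Proof of (c).** We have $Bu=\theta_\ell y$ and $BU_j=\theta_jQ_jc$. The first identity follows from (a) and $Q_\ell c=y-\tau c$.

For the second, put $\tilde c=(I-P)c$. Then $Q_j\tilde c=0$ for $j<\ell$, so (6) gives
$$\|B^*\tilde c-\theta_\ell V\|_2^2=\sum_{j\ge\ell}\theta_j^2|Q_j^{1/2}Pc|^2+\sum_{j\ge\ell}\omega_j|Q_j^{1/2}\tilde c|^2 .$$
Apply (7) to each term. In the first sum, uniformly in $j\ge\ell$,
$$\mathbf E\operatorname{tr}(PQ_j)\le C D^{(\ell-1)/2}(K+K^2/n)^{1/2}=o(n).$$
In the second, $\operatorname{tr}((I-P)Q_j)\le K$ and $\sum_j\omega_j\to0$. Both sums tend to zero in expectation.

**Step 4: Increment bounds for (d).** Boundedness holds because $\|U_\ell\|_2\le1$ and $\|U_j\|_2^2=|c|^2+o(1)$ for $j>\ell$.

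Fix $0<i<j$. Up to a constant factor, flattening is an isometry from $\mathcal H_j$ into $\mathcal H_i\otimes\mathcal H_{j-i}$. We use it to regard elements of $\mathcal H_j$ as matrices. Let $A_t$ be the matrix of $\psi_j(a_t)$. Then $\|A_t\|_F=1$, and $\mathbf EA_tA_t^\top=I/n_i$ by Schur's lemma. By (8),
$$\delta_t:=U_j-U_j^{(t)}=c_t\Big(A_t-\sum_{s\ne t}\langle\psi_s,R_t\psi_t\rangle A_s\Big).$$
The sum is a linear function of $\psi_t$, with coefficients independent of $a_t$ and squared Frobenius norm at most $K/\tau$. By (4) and Hölder's inequality, $\mathbf E\|\delta_t\|_F^4\le C/n^2$.

Now let $b\in\mathcal H_i$ be a unit vector, and put $\Omega_t=\sum_{s\ne t}A_sA_s^\top$. In $\delta_t^\top b$, the corresponding linear function has squared Frobenius norm at most $b^\top\Omega_tb/\tau$. Also $\mathbf E|A_t^\top b|^4\le1/n_i\le1/D$. Averaging over $a_t$ alone therefore gives
$$\|\mathbf E_{a_t}\delta_t\delta_t^\top\|_{\rm op}\le\frac Cn\Big(D^{-1/2}+\frac{\|\Omega_t\|_F}n\Big).$$
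Since $\mathbf E\|\Omega_t\|_F^2\le K+K^2/D$, the right side has $L^2$ norm at most $C/(n\sqrt D)$. The same bound holds for $\delta_t^\top\delta_t$.

**Step 5: Summing the increments.** Let $\mathbf E_t$ condition on $a_1,\dots,a_t$, and put $M_t=\mathbf E_tU_j-\mathbf EU_j$. The increments of this martingale are $\Delta_t=(\mathbf E_t-\mathbf E_{t-1})\delta_t$. They satisfy
$$\mathbf E\|\Delta_t\|_F^4\le C/n^2,\qquad\mathbf E_{t-1}\Delta_t\Delta_t^\top\preceq\mathbf E_{t-1}\delta_t\delta_t^\top,$$
and likewise after transposition. Burkholder's inequality gives
$$\mathbf E\|M_t\|_F^4\le C\,\mathbf E\Big(\sum_s\|\Delta_s\|_F^2\Big)^2\le C.$$
For $\phi(M)=\operatorname{tr}[(MM^\top)^2]$, direct expansion yields
$$\begin{aligned}\phi(M+\Delta)\le{}&\phi(M)+4\operatorname{tr}(MM^\top M\Delta^\top)+2\operatorname{tr}(MM^\top\Delta\Delta^\top)\\&+4\operatorname{tr}(M^\top M\Delta^\top\Delta)+4\|M\|_F\|\Delta\|_F^3+\|\Delta\|_F^4 .\end{aligned}$$
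Take $M=M_{t-1}$ and $\Delta=\Delta_t$. The linear term has mean zero. Summing the other terms with Step 4 gives
$$\mathbf E\|M_K\|_{\rm op}^4\le\mathbf E\phi(M_K)\le CK\big(n^{-1}D^{-1/2}+n^{-3/2}\big)\to0.\qquad\square$$

Let $a_t'$ denote the first $m$ coordinates of $a_t$. A first-moment bound also gives
$$\sum_t|a_t'|^{2\ell+2}\to0.\tag{9}$$

**Reduction to deterministic designs.** We have asserted countably many convergences in probability. Every subsequence has a further subsequence along which they all hold almost surely. We may therefore fix a deterministic sequence of designs satisfying them, and pass to subsequences freely.

### C.4 Nonlinear Functions of the Fitted Regression

For elements $F_1,\dots,F_p$ of fixed chaoses, let $F_1\diamond\dots\diamond F_p$ be the polynomial whose transform is $\prod_i\hat F_i$. Let ${:}F_1\cdots F_p{:}$ be the usual Wick polynomial in the variables $F_i$, defined by ${:}\varnothing{:}=1$ and
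$${:}F_0F_1\cdots F_p{:}=F_0\,{:}F_1\cdots F_p{:}-\sum_{i\ge1}\mathbb E[F_0F_i]\;{:}\!\prod_{k\ge1,\,k\ne i}\!F_k{:}\,.\tag{10}$$
Repeated factors are allowed.

**Lemma C.4.** *If the $F_i$ are diffuse, then ${:}F_1\cdots F_p{:}-F_1\diamond\dots\diamond F_p\to0$ in $L^2$.*

*Proof.* For polynomials $F,F'$, Parseval's identity gives
$$\widehat{FF'}=\sum_{k\ge0}\frac1{k!}\langle\nabla^k\hat F,\nabla^k\hat F'\rangle .$$
Apply this with $F=F_0$ and $F'=F_1\diamond\dots\diamond F_p$, and expand by Leibniz's rule. Each term with $k\ge1$ contracts the tensor of $F_0$ with the tensors of some of the $F_i$.

Suppose one of these contractions does not use all indices of both tensors. Its Frobenius norm is at most the operator norm of a flattening of one tensor times the Frobenius norm of the other, so it tends to zero. The remaining factors multiply this norm by a bounded amount.

In every other term, $F_0$ is fully contracted with a single $F_i$ of the same order, which produces the factor $\mathbb E[F_0F_i]$. Thus the $\diamond$-products satisfy (10) up to $o(1)$. Induction on $p$ finishes the proof, since (G1) lets us multiply errors of bounded degree by $F_0$. $\square$

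For $|\beta|=\ell$, apply Lemma C.3 to $u_\beta$, and call the resulting function $V_\beta$. Put $\xi_\beta=V_\beta-\mathbf EV_\beta$, so that
$$V_\beta=(1-q(\tau))H_\beta(S)+\xi_\beta+o(1).\tag{11}$$

**Lemma C.5.** *Let $v_D\in\mathcal V$ be bounded in $L^2$, and let $(S,\xi^\infty,v)$ be a subsequential limit in law of $(S,\xi,v_D)$. Then $\xi^\infty$ is centered Gaussian and independent of $S$, with covariance equal to the limiting covariance of $\xi$. Moreover,*
$$\mathbb E[v\mid S,\xi^\infty]\in\operatorname{span}\big(\{H_\beta(S):|\beta|\le\ell\}\cup\{\xi^\infty_\beta:|\beta|=\ell\}\big).$$

*Proof.* Let $\xi^J$ be the truncation of $\xi$ to chaoses of order at most $J\ge\ell$. By Lemma C.3(a),
$$\limsup_D\|\xi-\xi^J\|_2^2\le C\sum_{j>J}\nu_j .$$
Pass to a subsequence along which all chaos components converge jointly with $(S,v_D)$, together with their covariances. Lemma C.3(d), (G2) and the tail bound give joint Gaussianity of $(S,\xi^\infty)$ and convergence of the covariance. The vectors $S$ and $\xi^\infty$ are uncorrelated. For $\ell>1$ this follows from orthogonality of chaoses, and for $\ell=1$ from Lemma C.3(b).

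Consider a monomial in the coordinates of $(S,\xi^J)$ of one of two kinds:

1. It has more than $\ell$ factors, all from $S$.
2. It has at least two factors, at least one from $\xi^J$.

Let $F$ be the $\diamond$-product of its factors. Then $BF$ is the entrywise product of the images of those factors under $B$.

For the first kind, $|BF|\to0$ by (9). For the second, Lemma C.3(a,b) shows that $B\xi_\beta^J$ is a bounded linear combination of $y$ and $c$, up to $o(1)$ in norm. It is thus bounded in Euclidean norm and tends to zero in maximum norm. By (9), $BS_i$ also tends to zero in maximum norm. Again $|BF|\to0$.

Lemma C.1 gives $|\langle v_D,F\rangle|\le C|BF|\to0$. By Lemma C.4, we may replace $F$ by the corresponding Wick polynomial. Let $D\to\infty$, using (G1) for uniform integrability, and then let $J\to\infty$ in the Gaussian limit.

It follows that $v$ is orthogonal to every Wick monomial of these two kinds in $(S,\xi^\infty)$. Their closed span is the orthogonal complement, in $L^2(S,\xi^\infty)$, of the space in the statement. $\square$

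### C.5 Proof of Theorem 3.2

**Step 1: Identifying the limit.** Take $\tau=\lambda$. By Lemmas C.1 and C.3(c), $V_\beta$ is within $o(1)$ of $\mathcal V$, and the projection of $u_\beta-V_\beta$ onto $\mathcal V$ tends to zero. Hence
$$V_\beta=\Pi H_\beta(S)+o(1).\tag{12}$$
With Lemma C.3(b), this gives
$$\langle V_\beta,V_{\beta'}\rangle=\langle V_\beta,u_{\beta'}\rangle+o(1)\to(1-q)1_{\beta=\beta'}.$$
By (11), $\operatorname{Cov}\xi\to q(1-q)I$. Lemma C.5 now shows that $(S,V)$ converges in law to $(S,V^\infty)$.

Let $\mathcal C$ be the span of the constants and the variables constrained in (2), and let $\Pi_\infty$ be the projection onto it. By (12), every limit $v$ in Lemma C.5 is orthogonal to the variables $H_\beta(S)-V^\infty_\beta$, $|\beta|=\ell$. The space in that lemma is the orthogonal sum of their span and $\mathcal C$. Therefore $\mathbb E[v\mid S,V^\infty]\in\mathcal C$.

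Given a bounded continuous $g$, choose unit vectors $v_D\in\mathcal V$ that attain $\|\Pi_{\mathcal V}g(S,V)\|_2$. Passing to the limit gives
$$\limsup_D\|\Pi g(S,V)\|_2\le\|\Pi_\infty g(S,V^\infty)\|_2.\tag{13}$$

**Step 2: Lower bound.** Let $Z_D$ be balanced, and put $F_D=\mathbb E[f(S)\mid Z_D]$. Along a subsequence, $(S,f(S),V,F_D)$ converges in law to some $(S,f(S),V^\infty,F)$. Here we use that the law of $(S,f(S))$ does not depend on $D$.

By Lemmas C.1 and C.2 and (12), each $V_\beta$, and each $H_\beta(S)$ with $1\le|\beta|<\ell$, is within $o(1)$ of a mean-zero element of $\mathcal W$. Its inner product with $\varphi(F_D)$ therefore tends to zero for every bounded continuous $\varphi$. By uniform integrability, $F$ is admissible. Fatou's lemma gives
$$\liminf\epsilon(Z_D)\ge\mathbb E|f(S)-F|^2\ge\epsilon^\star_\infty .$$
The same compactness argument, applied to admissible variables, shows that the infimum $\epsilon^\star_\infty$ is attained.

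**Step 3: Upper bound.** Functions of an admissible variable are admissible. By quantizing its conditional mean of $f$, we obtain an admissible $Z$ with $M$ values, each of positive probability, and with risk below $\epsilon_\infty^\star+\delta/2$. Its kernel $g_z(S,V^\infty)$ satisfies $\Pi_\infty(g_z-\mathbb Eg_z)=0$.

Approximate $g$ within $\varepsilon$ in $L^2$ by a continuous kernel $g'$. By (13),
$$\limsup_D\|\Pi(g'_z(S,V)-\mathbb Eg_z'(S,V))\|_2\le\varepsilon .$$
Lemmas 2.2 and C.1 give an exactly balanced kernel within $CM\varepsilon$ of $g'(S,V)$ in supremum norm. Purify it as in Appendix B.3, preserving the integrals of all the $e_t$ and of $f$. The result is a deterministic, exactly balanced representation $Z_D$.

The risk of a finite-valued kernel is
$$\mathbb E|f|^2-\sum_z\frac{|\mathbb E[fg_z]|^2}{\mathbb Eg_z}.$$
The corresponding integrals for $Z_D$ are within $O(M\varepsilon)+o(1)$ of those for $g$. For small $\varepsilon$, the cell probabilities of $Z_D$ stay bounded below, and $\limsup\epsilon(Z_D)<\epsilon_\infty^\star+\delta$.

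**Step 4: Factual regression.** Write $1_z=1\{Z_D=z\}$. By balance,
$$\mathbb E[Y\mid Z_D=z,T=t]-\mathbb E[\mu_t\mid Z_D=z]=\frac{\langle\mu_t1_z,\;e_t/\pi_t-1\rangle}{\mathbb E1_z}.\tag{14}$$
By (5), $\max_t\|e_t/\pi_t-\sigma_t\|_2\to0$. The Gram matrix of the $\sigma_t-1$ has bounded diagonal and uniformly vanishing off-diagonal entries, so its operator norm is $o(K)$. Thus, uniformly in $F$,
$$K^{-1}\sum_t\langle F,e_t/\pi_t-1\rangle^2=o(1)\|F\|_2^2 .$$
Apply this to $\mu1_z$ and to the coordinates of $f1_z$. Since the $b_t$ are bounded, the mean square of (14) over $t$ tends to zero. The factual regression therefore has risk $\epsilon(Z_D)+o(1)$. $\square$

### C.6 Proof of Corollary 3.3

(i) If $f$ is a polynomial of degree less than $\ell$, then (2) makes $\mathbb E[f\mid Z]$ constant. Otherwise some coordinate $f_i$ lies outside $\mathcal C$, because every nonzero combination of the $V^\infty_\beta$ depends on $G$. Hahn–Banach in $L^1$ gives $\varphi\perp\mathcal C$ with $|\varphi|\le1$ and $\mathbb E[\varphi f_i]\ne0$. The binary kernel $(1\pm\varphi)/2$ is admissible and has risk below $\operatorname{Var}f$.

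(ii) The infimum is attained, and functions of admissible variables are admissible. So it is zero exactly when $f(S)$ is admissible. This is the stated condition, since $G$ is independent of $S$ and $q<1$ exactly when $\gamma>0$.

(iii) For $\gamma=0$, the limit problem does not involve $r$. For $\gamma>0$, both $\lambda$ and $q$ increase with $r$. The last constraint in (2) concerns $H_\beta(S)+\sqrt{q/(1-q)}\,G_\beta$. It remains satisfied when further independent Gaussian noise is added.

Finally, suppose $K$ grows faster than every power of $D$. By Lemma C.2 and (5), every $H_\beta(S)$ is within $o(1)$ of $\mathcal W$ in $L^1$. Step 2 of Appendix C.5 then gives $\mathbb E[H_\beta(S)\mid F]=0$ for all $\beta\ne0$. The Gaussian law is determined by its moments, so $F$ is independent of $S$. The limiting risk is $\operatorname{Var}f$. $\square$

### C.7 Proof of Corollary 3.4

Here $\ell=1$. The vector $S-V^\infty$ has covariance $qI$ and is independent of $V^\infty$. It is therefore admissible, with risk $(1-q)\operatorname{Var}f$. Every admissible $Z$ satisfies $\mathbb E[S\mid Z]=\mathbb E[S-V^\infty\mid Z]$, so none does better.

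Now suppose $w\cdot X$ is balanced. Gaussian integration by parts gives
$$0=\mathbb E[(w\cdot X)e_t]=r\sum_s\mathbb E[e_se_t]\,w\cdot(a_t-a_s).$$
Choosing $t$ to maximize $w\cdot a_t$ shows that $w$ is orthogonal to every difference $a_t-a_s$. Conversely, the component of $X$ orthogonal to these differences is independent of $T$. The differences span a uniformly random subspace of dimension $\min(K-1,D)$, which gives the stated limit. Equation (1) implies $1-q<\min(\gamma,1)$. $\square$

### C.8 Proof of Theorem 3.5

**Step 1: The imbalance operator.** The difference of the two sides of (3) is quadratic in $q_\alpha$ and changes sign on $[0,1]$, so the root is unique. Take $\eta=\gamma q_\alpha/\alpha$ and $\tau=\lambda+\eta$, so that $q(\tau)=q_\alpha$. We apply Lemma C.3 with $\ell=1$ and $u=S$. Here $\theta_1=r$ and $P=\mathbf 1\mathbf 1^\top/K$. Define
$$(\mathcal AF)_t=\sqrt{K/\pi_t}\;\mathbb E[(e_t-\pi_t)F].$$
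Every unit-norm function $g$ of $Z$ satisfies $|\mathcal Ag|^2\le K\chi^2(Z)$. For finite-valued $Z$,
$$K\chi^2(Z)=\sum_z|\mathcal A1_z|^2/\mathbb E1_z.\tag{15}$$

Since $K=O(D)$, the standard bound for random matrices gives $\|\Sigma\|_{\rm op}\le C$ with probability tending to one. We include this among the conditions on the design. Schur's product inequality gives $\|\Sigma^{\circ j}\|_{\rm op}\le\|\Sigma\|_{\rm op}$ for $j\ge1$, so $B^*(I-P)$ is bounded.

For $x\in\mathbb R^K$, put $x'_t=x_t/\sqrt{K\pi_t}$ and $v=B^*(I-P)x'$. Then $\mathbb Ev=0$ and $\mathcal A^*x=v/N-\mathbb E[v/N]$. By Lemma C.1 and (5),
$$\|\mathcal A-(I-P)B\|_{\rm op}\to0.\tag{16}$$
Lemma C.3(a,c) now yields $\mathcal A(S-V)=r\eta c+o(1)$ and $\mathcal A^*c=rV+o(1)$.

Put $\mathcal M=I+\mathcal A^*\mathcal A/(r^2\eta)$. Then $\mathcal M(S-V)=S+o(1)$. The residual in Algorithm 1 is $Z^*=\mathcal M^{-1}S$, and hence
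$$Z^*=q_\alpha S-\xi+o(1),\qquad\langle S,Z^*\rangle\to q_\alpha .\tag{17}$$

**Step 2: Lower bound.** We may assume that $\mathbb E[S\mid Z]\ne0$ and $\mathcal L_\alpha(Z)\le1$, so that $K\chi^2(Z)$ is bounded. Let $g$ be $\mathbb E[S\mid Z]$ normalized to unit norm, and put $F=\mathbb E[g\mid X]$. By Cauchy–Schwarz,
$$1-\epsilon(Z)=\langle S,F\rangle^2\le\langle S,\mathcal M^{-1}S\rangle\langle F,\mathcal MF\rangle\le(q_\alpha+o(1))\Big(1+\frac{K\chi^2(Z)}{r^2\eta}\Big).$$
The right side equals $q_\alpha+\alpha\rho(Z)+o(1)$. Thus $\mathcal L_\alpha(Z)\ge1-q_\alpha-o(1)$.

**Step 3: Upper bound.** Along a subsequence, $(S,Z^*)$ converges to a Gaussian pair $(S,Z^\infty)$, with $\varsigma^2:=\operatorname{Var}Z^\infty\in[q_\alpha^2,1]$. Since $\langle Z^*,\mathcal MZ^*\rangle=\langle S,Z^*\rangle$, we have
$$|\mathcal AZ^*|^2\to r^2\eta(q_\alpha-\varsigma^2).$$
Let $Z$ be the output of Algorithm 1, and let $1_z$ be the indicator of the $z$th interval. Put $k_z=\mathbb E[1_z(Z^\infty)Z^\infty]/\varsigma^2$. We claim that
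$$|\mathcal A(1_z(Z^*)-k_zZ^*)|\to0.\tag{18}$$

To see this, test against unit vectors $x_D\in\mathbb R^K$. By (16), we may replace $\mathcal A^*x_D$ by $v_D=B^*(I-P)x_D$, a bounded mean-zero element of $\mathcal V$. By Lemma C.5, the conditional mean of any limit $v$ is linear in $(S,\xi^\infty)$. By Gaussian regression, $1_z(Z^\infty)-k_zZ^\infty$ is orthogonal to all such linear functions. This proves (18).

Bessel's inequality gives $\sum_zk_z^2/\mathbb E1_z(Z^\infty)\le1/\varsigma^2$. Combining this with (15) and (18),
$$\limsup\alpha\rho(Z)\le q_\alpha(q_\alpha-\varsigma^2)/\varsigma^2 .$$
As the partition is refined, the limit of $\epsilon(Z)$ approaches $1-q_\alpha^2/\varsigma^2$, uniformly in $\varsigma\in[q_\alpha,1]$. These two quantities sum to $1-q_\alpha$, as required.

**Step 4: Risk and imbalance at the optimum.** Put $L(\alpha)=1-q_\alpha$. If $Z_D$ is asymptotically optimal at $\alpha$, then for every $\alpha'>0$,
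$$L(\alpha)+\liminf\,(\alpha'-\alpha)\rho(Z_D)\ge L(\alpha').$$
Letting $\alpha'\to\alpha$ from both sides gives $\rho(Z_D)\to L'(\alpha)$. Equation (3) can be written as
$$\frac1\alpha=\frac1{1-q_\alpha}-\frac1\gamma-\frac\lambda{\gamma q_\alpha}.$$
Implicit differentiation gives $L'(\alpha)=\rho_\alpha$, and the limit of $\epsilon(Z_D)$ follows by subtraction. $\square$
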